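# Factor Models with Weakly Dependent Idiosyncratic Components: The Exact Sparsity Exponent and Minimax Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts that combine factors with a high-dimensional vector autoregression (VAR) are usually justified by assuming that the idiosyncratic VAR is sparse. We determine how much sparsity already follows from two standard conditions: the idiosyncratic autocovariances are absolutely summable in each row, and their spectral density is bounded from below. Let $\kappa>2$ be the ratio of the two bounds, and define $\theta\in(0,1)$ by $\max_{u>0}\sinh(\theta u)/\cosh u=(\kappa-1)^{-1/2}$. The rows and columns of the idiosyncratic VAR of any order then lie in a weak-$\ell_q$ ball of dimension-free radius, with $q=2/(1+\theta)<2$. This exponent is sharp. For a known, fixed number of strong factors, sub-Gaussian linear processes, a fixed lag length and $\log N=o(T)$, the minimax squared distance of a linear forecast from the oracle forecast is $T^{-\min(\theta,1/2)}+N^{-\theta}$, up to logarithmic factors. A thresholded gradient method attains this rate. Principal components followed by the lasso are consistent, but the lasso can lose a power of $T$. If $\kappa$ grows, $\log N\asymp\log T$, and the target has bounded idiosyncratic variance, uniform consistency is possible if and only if $\kappa=o(\log^2T)$.

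## 1. Introduction

An approximate factor model splits a large panel into a common component of low rank and a weakly dependent idiosyncratic component. Classical factor forecasts exploit the first part (Stock and Watson, 2002). The second part can be predictable too, but its best linear predictor involves all $N$ series, and $N$ may exceed the sample size $T$.

Krampe and Margaritella (2021) therefore assume that the idiosyncratic component follows a sparse VAR. They estimate it by principal component analysis (PCA) followed by the lasso. Related combinations of dense and sparse modelling are studied by Fan, Masini and Medeiros (2023) and by Barigozzi, Cho and Owens (2024). In all this work, sparsity of the regression coefficients is an additional hypothesis, and its empirical support is disputed (Giannone, Lenza and Primiceri, 2021).

The factor literature limits idiosyncratic dependence in a different way, through sums of absolute covariances (Bai, 2003). Krampe and Margaritella use both descriptions. Their bounds contain a sparsity level $k$ and a maximal covariance row sum $k_\xi$, and they raise the question of how their model relates to the classical conditions. This suggests keeping the covariance condition and dropping sparsity altogether. Can the predictable part of the idiosyncratic component still be learned?

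We answer this question for components whose absolute autocovariances sum to at most $\kappa$ in each row and whose suitably normalized spectral density is at least the identity.

1. **The VAR is approximately sparse, with an exact exponent.** Its rows and columns lie in weak $\ell_q$ for an explicit $q(\kappa)\in(1,2)$. No smaller exponent is possible (Theorem 1).
2. **This exponent determines the minimax forecast rate.** For strong factors, sub-Gaussian linear processes and fixed lag length, we construct a forecast that is optimal among linear rules up to logarithms (Theorems 2 and 3). It is optimal up to constants if $N\ge T^{1+c}$ and $\kappa\ne9$. The rate changes form at $\kappa=9$.
3. **The lasso is consistent but suboptimal.** In the same setting, the two-step lasso needs no sparsity assumption. For every $\kappa>2$ there are examples with $N=T$ in which it loses a power of $T$ at every penalty level (Theorem 4).
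4. **Growing dependence has a sharp limit.** If $\log N\asymp\log T$ and the target has bounded idiosyncratic variance, further structure becomes necessary exactly when $\kappa$ is not $o(\log^2T)$ (Theorem 5).

Existing statistical theory does not give these results. Covariance thresholding requires rows in an $\ell_{q_0}$ ball with $q_0<1$ (Bickel and Levina, 2008; Fan, Liao and Mincheva, 2013). Its operator-norm rate $(\log N/T)^{(1-q_0)/2}$ does not vanish at $q_0=1$, which is the classical summability condition. Regression theory over $\ell_q$ balls with $q\le1$ (Raskutti, Wainwright and Yu, 2011) does not give our rates either, since the coefficients here need not be bounded in $\ell_1$.

The closest analytic results are qualitative. Tessera (2009) shows that a matrix with summable rows and columns can be invertible on $\ell_2$ without being invertible on $\ell_1$. Interpolation gives invertibility on $\ell_q$ for some $q<2$ (Meyers, 1963; Sneiberg, 1974). We identify the exact exponent and prove the weak-type bound at the endpoint.

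Our proofs adapt several known ideas. Testing a linear equation against a power of its solution is the device behind the Stroock–Varopoulos inequality (see Liskevich and Perelmuter, 1995). Our extremal process imitates radial functions on a tree, the geometry of Tessera's example. The estimator combines iterative hard thresholding with an enlarged support (Jain, Tewari and Kar, 2014) and a statistical version of the multiscale matrix–vector product of Cohen, Dahmen and DeVore (2001).

Section 2 presents the model and the sparsity theorem. Section 3 treats estimation and forecasting, Section 4 gives applications, and Section 5 concludes. The proofs are in the appendix.

*Notation.* For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_{\max}$ the largest absolute entry. The coordinate vectors are $e_j$. For a vector $b$, let $|b|_{(m)}$ be its $m$th largest absolute entry, and put
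$$\|b\|_{q,\infty}=\sup_m m^{1/q}|b|_{(m)},\qquad \|b\|_\Sigma^2=b^\top\Sigma b .$$
The map $\mathcal H_m$ keeps the $m$ largest entries in absolute value, and $\sigma_m(b)=\|b-\mathcal H_mb\|_2$. Soft thresholding is $(\mathcal S_\lambda b)_j=\operatorname{sign}(b_j)(|b_j|-\lambda)_+$. Positive constants $c,C$ may change from line to line.

## 2. The Model

We observe
$$x_t=\Lambda f_t+\xi_t\in\mathbb R^N,\qquad t=1,\dots,T.$$
The latent processes $f_t\in\mathbb R^r$ and $\xi_t$ are centred, weakly stationary, and uncorrelated with each other at all leads and lags. Write $\Gamma_\xi(h)=\operatorname{Cov}(\xi_{t+h},\xi_t)$ and $\Phi(\omega)=\sum_h\Gamma_\xi(h)e^{-\mathrm ih\omega}$.

**Assumption 1** (*Weak dependence*). For some $\kappa>2$,
$$\max_i\sum_{h\in\mathbb Z}\sum_{j=1}^N|\Gamma_\xi(h)_{ij}|\le\kappa,\qquad \Phi(\omega)\succeq I_N\quad\text{for all }\omega .$$

The first condition is a row-wise form of the summability in Assumption C of Bai (2003). The constant $\kappa$ is the analogue of $k_\xi$ over all lags. The second condition excludes asymptotic collinearity and is also used by Barigozzi, Cho and Owens (2024). Its lower bound is normalized to one by rescaling the data. Requiring $\kappa>2$ only enlarges the class. Unless stated otherwise, $\kappa$ is fixed.

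**Assumption 2** (*Factors and loadings*). The number $r$ is fixed and known. For a constant $M\ge2$,
$$\|\Lambda\|_{\max}\le M,\qquad \Lambda^\top\Lambda/N\succeq M^{-1}I_r .$$
For every $n$, the eigenvalues of $\operatorname{Var}((f_1^\top,\dots,f_n^\top)^\top)$ lie in $[M^{-1},M]$.

**Assumption 3** (*Tails*). All coordinates of $f_t$ and $\xi_t$ belong to the closed linear span of independent variables $\zeta_1,\zeta_2,\dots$ with mean zero, variance one and $\mathbb E\exp(\zeta_j^2/M^2)\le2$.

Assumption 3 covers Gaussian processes and linear processes with independent sub-Gaussian shocks. It is stronger than the moment condition of Krampe and Margaritella (2021). Section 4.2 gives a result that does not use it.

We do not assume that $\xi_t$ follows a VAR of finite order. For $1\le p\le\infty$, define the slope matrices by the linear projection
$$\xi_{t+1}=\sum_{h=1}^pA^{(h)}\xi_{t+1-h}+v_{t+1},\qquad \Sigma_v=\operatorname{Var}(v_t).$$
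Put $\xi_t^v=(\xi_t^\top,\dots,\xi_{t-p+1}^\top)^\top$. For a target series $i$, the $i$th row of $(A^{(1)},\dots,A^{(p)})$ is
$$\beta=\Sigma^{-1}\gamma,\qquad \Sigma=\operatorname{Var}(\xi_t^v),\qquad \gamma=\operatorname{Cov}(\xi_t^v,\xi_{i,t+1}).$$
Assumption 1 gives $I\preceq\Sigma\preceq\kappa I$, $\|\Sigma\|_\infty\le\kappa$ and $\|\gamma\|_1\le\kappa$. The same matrix bounds hold for $\Omega=\operatorname{Var}((\xi_{t+1}^\top,\xi_t^{v\top})^\top)$.

Define $\theta=\theta(\kappa)\in(0,1)$ and $q=q(\kappa)\in(1,2)$ by
$$\max_{u>0}\frac{\sinh(\theta u)}{\cosh u}=\frac1{\sqrt{\kappa-1}},\qquad q=\frac2{1+\theta}. \tag{1}$$
The maximum increases continuously and strictly from $0$ to $1$ as $\theta$ does, so the solution is unique. From $\theta u\le\sinh(\theta u)\le\theta\sinh u$ and $\max_u u/\cosh u=0.6627\ldots$ we obtain
$$(\kappa-1)^{-1/2}\le\theta\le1.51\,(\kappa-1)^{-1/2}. \tag{2}$$
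For $\theta=1/2$ the maximum in (1) is $\max_y y/(1+2y^2)=8^{-1/2}$. Hence $\theta(9)=1/2$ and $q(9)=4/3$.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\kappa$, with the following properties.*

*(i) Under Assumption 1, for all $N$ and all $1\le p\le\infty$, the bound $\|b\|_{q,\infty}\le C$ holds whenever $b$ is a row of $(A^{(1)},\dots,A^{(p)})$, a column of some $A^{(h)}$, a row of $\Sigma_v^{-1}$, or a row of $\Phi(\omega)^{-1}$.*

*(ii) For every $m\ge1$ there is a Gaussian VAR(1), of some finite dimension, that satisfies Assumption 1 and whose first row obeys $|\beta|_{(m)}\ge c\,m^{-1/q}$.*

Krampe and Margaritella impose sparsity on three objects: the rows of the slope matrices, their columns, and the innovation precision matrix. By Theorem 1, all three are bounded in $\ell_{q'}$ for every $q'>q$. Their theory needs exponents below one, whereas here $q>1$, so estimation requires a new analysis. It rests on two consequences of part (i):
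$$\sigma_{m-1}(\beta)\le Cm^{-\theta/2},\qquad \|\mathcal H_m\beta\|_1\le Cm^{(1-\theta)/2},\qquad m\ge1. \tag{3}$$
In particular, $m$ well-chosen regressors capture all but $O(m^{-\theta})$ of the predictable idiosyncratic variance, however large $N$ and $p$ are.

## 3. Estimation

From now on $p$ is finite, and the number $p_f\ge1$ of factor lags is fixed. Put $f_t^v=(f_t^\top,\dots,f_{t-p_f+1}^\top)^\top$. As in Section 4.1 of Krampe and Margaritella (2021), the benchmark knows the parameters and observes both latent components:
$$x^\circ_{i,t+1}=\pi^\top f_t^v+\beta^\top\xi_t^v .$$
Here $\pi^\top f_t^v$ is the projection of $e_i^\top\Lambda f_{t+1}$ on $f_t^v$.

A *linear forecast rule* is a finite collection of vectors $\hat b_1,\hat b_2,\dots\in\mathbb R^N$, computed from the sample in any way. Its loss is
$$\mathcal L_i=\mathbb E\Big(\sum_h b_h^\top x_{t+1-h}-x^\circ_{i,t+1}\Big)^2\bigg|_{b=\hat b}.$$
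The fitted rule is thus evaluated on an independent realization of the process. If $p_f=p$ and the rule uses $p$ lags, $\mathcal L_i$ is its excess mean squared forecast error over the oracle. It then also bounds the excess over the best linear predictor from $p$ lags of $x_t$.

Set
$$\delta=\sqrt{\frac{p\log(NT)}T}+\frac1N,\qquad \epsilon=\delta+\frac1{\sqrt N}.$$
The procedure has a threshold $\lambda$, a support size $s$ and a number of iterations $J$.

1. Let $X$ be the $T\times N$ data matrix, and let $\hat U\hat D\hat V^\top$ be the leading rank-$r$ part of its singular value decomposition. Set $\hat f_t=N^{-1/2}\hat V^\top x_t$ and $\hat\xi_t=(I-\hat V\hat V^\top)x_t$. Compute
$$\hat\Sigma=\frac1{T-p}\sum_{t=p}^{T-1}\hat\xi_t^v\hat\xi_t^{v\top},\qquad \hat\gamma=\frac1{T-p}\sum_{t=p}^{T-1}\hat\xi_t^v\hat\xi_{i,t+1}.$$
Obtain $\hat\pi$ by least squares regression of $x_{i,t+1}-\hat\xi_{i,t+1}$ on $\hat f_t^v$.

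2. For an $s$-sparse vector $b$, let $b_{[l]}$ keep the entries whose absolute values have ranks $2^l,\dots,2^{l+1}-1$. Define
$$\mathcal M(b)=\sum_{l\ge0:\,2^l\le s}\mathcal S_{\lambda\|b_{[l]}\|_2}\big(\hat\Sigma b_{[l]}\big).$$
Starting from $b^{(0)}=0$, iterate
$$b^{(j+1)}=\mathcal H_s\Big(b^{(j)}-\kappa^{-1}\big\{\mathcal M(b^{(j)})-\mathcal S_\lambda\hat\gamma\big\}\Big).$$
Set $\hat\beta=b^{(J)}$ and forecast by $\hat\pi^\top\hat f_t^v+\hat\beta^\top\hat\xi_t^v$.

The second step uses information that the lasso ignores. Each product $\Sigma b_{[l]}$ has controlled $\ell_1$ norm, so it can be denoised. Its noise level is proportional to $\|b_{[l]}\|_2$, so groups of small coefficients receive small thresholds.

**Theorem 2.** *Let Assumptions 1–3 hold. There are constants $c,c_0,C,C_0$, depending only on $(\kappa,M,r,p_f)$, with the following property. Suppose $\epsilon\le c$, and take $\lambda=C_0\delta$, $s=\lfloor c_0\epsilon^{-2}\rfloor$ and $J\ge4\kappa\log T$. If $\kappa\ne9$, then with probability at least $1-C/(NT)$,*
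$$\max_{i\le N}\mathcal L_i\le C\left\{\Big(\frac{p\log(NT)}T\Big)^{\min(\theta,1/2)}+N^{-\theta}\right\}.$$
*If $\kappa=9$, the bound holds with an additional factor $\log^2T$.*

The exponent $\theta$ does not enter the algorithm. If the procedure is tuned with an upper bound $\bar\kappa\ge\kappa$, the same proof gives the exponent $\theta(\kappa)$, with constants that also depend on $\bar\kappa$.

For the lower bound, let $\mathcal P(\kappa)$ be the class of models that satisfy Assumptions 1–3 and $\operatorname{Var}(\xi_{1,t})\le2$.

**Theorem 3.** *Let $\kappa\ge\kappa_0>2$ and $r\ge1$, and put $\ell=\log(e+N/T)$. There are $c>0$ and $N_0$, depending only on $(\kappa_0,r)$, such that for $N\ge N_0$ and $\ell\le T$,*
$$\inf_{\hat b}\ \sup_{\mathbb P\in\mathcal P(\kappa)}\ \mathbb P\left(\mathcal L_1\ge c\left\{\Big(\frac\ell T\Big)^{\min(\theta,1/2)}+N^{-\theta}\right\}\right)\ge\frac12 .$$
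*The infimum is over all linear forecast rules. Gaussian models with a VAR(1) idiosyncratic component suffice for this bound. If $r=0$ and $N\ge8T$, the bound holds without the term $N^{-\theta}$.*

For fixed $p$, Theorems 2 and 3 agree up to logarithms. They agree up to constants when $N\ge T^{1+c}$ and $\kappa\ne9$.

For $\kappa<9$, the estimation term is the familiar rate $\sqrt{\log N/T}$ of regression over an $\ell_1$ ball, although $\|\beta\|_1$ can diverge. For $\kappa>9$, the exponent decreases continuously with $\kappa$. The term $N^{-\theta}$ is the cost of not observing the two components separately, and it is incurred even with known parameters.

We now turn to the two-step procedure of Krampe and Margaritella with unit penalty weights. It replaces our second step by
$$\hat\beta_\lambda\in\arg\min_b\ \big\{b^\top\hat\Sigma b-2b^\top\hat\gamma+\lambda\|b\|_1\big\}.$$

**Theorem 4.** *(i) Let Assumptions 1–3 hold. There are constants $c,C,C_1$, depending only on $(\kappa,M,r,p_f)$, such that for $\epsilon\le c$ and $\lambda=C_1\epsilon$ the lasso forecast satisfies, with probability at least $1-C/(NT)$,*
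$$\max_{i\le N}\mathcal L_i\le C\Big(\frac{p\log(NT)}T+\frac1N\Big)^{\theta/(1+\theta)}.$$

*(ii) Let $r=0$, $p=1$ and $N=T$. For every $\kappa>2$ there is a sequence of Gaussian models in $\mathcal P(\kappa)$ such that, with probability tending to one, every lasso solution for every $\lambda\ge0$ has $\mathcal L_1\ge cT^{-\theta/(1+\theta)}$.*

We always have $\theta/(1+\theta)<\min(\theta,1/2)$. At $\kappa=9$, for example, the lasso exponent is $1/3$ and the optimal exponent is $1/2$.

**Remark 1** (*The infinite past*). Suppose in addition that $\|\Gamma_\xi(h)\|_2\le M\rho^{|h|}$ for some $\rho<1$. Consider $p=\infty$, and let $W$ multiply lag $h$ by $e^{\tau\min(h,h_0)}$. For small $\tau>0$,
$$\|W\Sigma W^{-1}-\Sigma\|_2\le\sum_hM\rho^{|h|}(e^{\tau|h|}-1)\le\tfrac12 .$$
Hence $\|W\beta\|_2\le2\|W\gamma\|_2\le C$, uniformly in $h_0$. The coefficients beyond lag $h_0$ therefore have norm at most $Ce^{-\tau h_0}$. With $p=\lceil C\log T\rceil$, the upper bounds above also hold for the oracle that uses the entire idiosyncratic past.

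## 4. Applications

### 4.1 Growing cross-sectional dependence

Krampe and Margaritella allow $k_\xi$ to grow, and their sparse class is not contained in $\mathcal P(\kappa)$ for fixed $\kappa$. The next theorem shows how much growth is possible without a sparsity assumption.

**Theorem 5.** *Fix $r\ge1$, $M$, $p$ and $p_f$. Let $T\to\infty$ with $\log N\asymp\log T$, and let $\kappa_T\ge3$. There are linear forecast rules with $\mathcal L_1\to0$ in probability, uniformly over $\mathcal P(\kappa_T)$, if and only if*
$$\kappa_T=o(\log^2T).$$

By (2), both terms in Theorem 3 stay bounded away from zero when $\kappa_T\ge c\log^2T$. For $N\ge8T$, the obstruction therefore remains even if $\xi_t$ is observed.

### 4.2 Heavy tails and dynamic loadings

Entrywise error bounds for idiosyncratic autocovariances are available under finitely many moments (Krampe and Margaritella, 2021) and under dynamic loadings (Barigozzi, Cho and Owens, 2024), subject to the conditions of those papers. Theorem 1 converts any such bound into a bound for the slope coefficients.

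**Corollary 1.** *Let Assumption 1 hold, and let $\hat\Omega$ be any estimate with $\|\hat\Omega-\Omega\|_{\max}\le\eta$, where $0<\eta\le1$. Choose any symmetric $\tilde\Omega$ in the nonempty convex set defined by*
$$\tilde\Omega\succeq I,\qquad\|\tilde\Omega\|_\infty\le\kappa,\qquad\|\tilde\Omega-\hat\Omega\|_{\max}\le\eta .$$
*Let $\tilde\beta=\tilde\Sigma^{-1}\tilde\gamma$ be formed from its blocks. Then $\|\tilde\beta-\beta\|_2^2\le C\eta^\theta$ for every target, where $C$ depends only on $\kappa$.*

### 4.3 Time series dependence networks

Under Assumption 1, each idiosyncratic series has at most $C\tau^{-q}$ incoming VAR coefficients larger than $\tau$ in absolute value. The squares of its remaining coefficients sum to at most $C\tau^{2-q}$.

The same holds for outgoing links at each lag. It also holds for the idiosyncratic partial coherences at each frequency, because these are bounded by $\kappa|\Phi(\omega)^{-1}_{ij}|$. Thus the population networks are approximated, row by row and uniformly in $N$, by networks with a bounded number of links per row. Bounds on eigenvalues alone would not make the omitted squared mass small.

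## 5. Conclusion

Summable autocovariances and a spectral lower bound force the idiosyncratic VAR to be approximately sparse, with the exact exponent (1). For strong factors and sub-Gaussian linear processes, this justifies factor-plus-sparse forecasting without a separate sparsity hypothesis. It also determines the minimax rate up to logarithms, and shows that the lasso need not attain it.

Our bounds leave logarithmic gaps at $\kappa=9$ and in parts of the range $N\le T^{1+o(1)}$. We have not determined the optimal dependence on a growing lag length, or the optimal rate under heavy tails.

## Appendix A. Proofs and additional Lemmas

### A.1 The sparsity exponent

**Lemma A.1.** *Let $\Sigma$ be a finite or countably infinite Hermitian matrix with $\Sigma\succeq I$ and $\|\Sigma\|_\infty\le\kappa$. Then $\|\Sigma^{-1}\gamma\|_{q,\infty}\le C\|\gamma\|_1$ for all $\gamma\in\ell_1$, where $C$ depends only on $\kappa$.*

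*Proof.* Let $\|\gamma\|_1\le1$ and $\beta=\Sigma^{-1}\gamma$, so that $\|\beta\|_\infty\le\|\beta\|_2\le1$. Put $\mu=1/(\kappa-1)$, fix $\tau\in(0,1]$, and define
$$W_j=\max(|\beta_j|,\tau)^{q/2-1},\qquad\psi_j=W_j\beta_j .$$
Then $\psi\in\ell_2$, so the double sums below converge absolutely. Since $\theta q/2=1-q/2$,
$$W_j=\max(|\psi_j|,\tau^{q/2})^{-\theta}. \tag{A.1}$$

*Step 1: an energy inequality.* We have $|W_j^2\beta_j|\le1$. Testing $\Sigma\beta=\gamma$ against this vector and symmetrizing gives
$$1\ge\operatorname{Re}\sum_iW_i^2\bar\beta_i\gamma_i=\sum_{i,j}\Sigma_{ij}\bar\psi_i\psi_j\,c_{ij},\qquad c_{ij}=\frac12\Big(\frac{W_i}{W_j}+\frac{W_j}{W_i}\Big). \tag{A.2}$$
Suppose $\psi_i\psi_j\neq0$, and write $\big|\log|\psi_i/\psi_j|\big|=2u$. By (A.1) and (1),
$$1\le c_{ij}\le\cosh(2\theta u)=1+2\sinh^2(\theta u)\le1+2\mu\cosh^2u=1+\mu+\mu\cosh(2u).$$
Thus $|c_{ij}-1-\mu|\le\mu\cosh(2u)$. Since $\theta<1$, there is $u_0=u_0(\kappa)>0$ such that half of this bound holds for $u\ge u_0$.

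Call a pair *distant* if $u\ge u_0$ or $\psi_i\psi_j=0$. Using $2|\psi_i\psi_j|\cosh(2u)=|\psi_i|^2+|\psi_j|^2$, we obtain
$$|\psi_i\psi_j|\,|c_{ij}-1-\mu|\le\frac\mu2\big(|\psi_i|^2+|\psi_j|^2\big),$$
with $\mu/4$ in place of $\mu/2$ for distant pairs. Insert this into (A.2), and use the row-sum bound together with $\mu\kappa=1+\mu$. The result is
$$(1+\mu)\,\psi^*(\Sigma-I)\psi+\frac\mu4\sum_{(i,j)\text{ distant}}|\Sigma_{ij}|\big(|\psi_i|^2+|\psi_j|^2\big)\le1. \tag{A.3}$$
Both terms are nonnegative. As $0\preceq\Sigma-I\preceq\kappa I$, it follows that $\|(\Sigma-I)\psi\|_2^2\le\kappa$.

*Step 2: the small coordinates.* Let $S=\{j:|\beta_j|\le e^{-2u_0}\tau\}$ and $B=\{i:|\beta_i|>\tau\}$. Every pair in $B\times S$ is distant. The vector $z=\tau^{q/2-1}\beta-\psi$ is supported on $B$ and satisfies $|z_i|\le\tau^{q/2-1}|\beta_i|$. Moreover,
$$\psi=\tau^{q/2-1}\gamma-\Sigma z-(\Sigma-I)\psi .$$
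Take the inner product with $\psi_S$, whose entries are at most $\tau^{q/2}$ in modulus. For $i\in B$ and $j\in S$ we have $|z_i\psi_j|\le\tau^{q-1}|\beta_i|\le|\psi_i|^2$. Hence (A.3) yields
$$\|\psi_S\|_2^2\le1+4/\mu+\sqrt\kappa\,\|\psi_S\|_2,$$
and so $\|\psi_S\|_2^2\le9\kappa$. Since $\psi_S=\tau^{q/2-1}\beta_S$, we conclude that
$$\sum_{j:\,|\beta_j|\le t}|\beta_j|^2\le Ct^{2-q}$$
for $t\le e^{-2u_0}$. For larger $t$ this follows from $\|\beta\|_2\le1$. Therefore
$$\#\{j:|\beta_j|>t\}\le\sum_{l\ge0}\frac{C(2^{l+1}t)^{2-q}}{(2^lt)^2}\le Ct^{-q}.\qquad\square$$

All lower bounds use one construction, a chain of local factors that connect groups of geometrically increasing size.

Let $u$ be the maximizer in (1). It is the unique solution of $\tanh(\theta u)\tanh u=\theta$. This equation shows that $u\ge1$ and that $u$ increases with $\theta$. Hence $u$ is bounded uniformly over $\kappa\ge\kappa_0>2$. Put
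$$R=e^{2u},\quad \varrho=R^{-\theta},\quad D=\frac1{1-\varrho},\quad a=\sqrt\varrho\,D,\quad a_0=\sqrt{\varrho^3D},\quad m_l=\lfloor R^{2l}\rfloor .$$
Then $R$ and $1/\varrho$ are bounded in terms of $\kappa_0$. Also $4a^2\sinh^2(\theta u)=1$, so (1) gives
$$1+a^2(R^{-1}+2+R)=1+4a^2\cosh^2u=\kappa. \tag{A.4}$$

Fix $n\ge0$, and let $N_n=1+\sum_{l<n}m_l\le R^{2n}$. For $N>N_n$, choose $w\in\mathbb R^{N-N_n}$ with
$$\|w\|_\infty\le\sqrt\varrho\,R^{-n},\qquad\|w\|_1\le\sqrt\varrho\,R^n. \tag{A.5}$$
In particular $\|w\|_2\le1$. Let $g_{0,t},\dots,g_{n,t}$ and $\varepsilon_{j,t}$ be independent Gaussian white noises. The variances of $g_{0,t}$ and $g_{n,t}$ are $1/D$, and all other variances are one. Divide the series $2,\dots,N$ into blocks $0,\dots,n$, where block $l<n$ has $m_l$ members. Define
$$\xi_{j,t}=\varepsilon_{j,t}+\begin{cases}a_0\,g_{0,t-1},&j=1,\\ aR^{-l}(g_{l,t}-g_{l+1,t}),&j\text{ in block }l<n,\\ \sqrt D\,w_j\,g_{n,t},&j\text{ in block }n.\end{cases} \tag{A.6}$$

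**Lemma A.2.** *The process (A.6) is a Gaussian VAR(1) that satisfies Assumption 1 and $\operatorname{Var}(\xi_{1,t})\le2$. On block $n$, its first row $\beta$ equals $\alpha w$. Here $\alpha\ge\varrho^{n+3/2}/8$, and $\alpha$ depends on $w$ only through $\|w\|_2$.*

*Proof.* The vectors $(\xi_{1,t+1},\xi_{2,t},\dots,\xi_{N,t})$ are independent and identically distributed over $t$. Hence the process is a VAR(1), and
$$\beta^\top\xi_t=a_0\,\mathbb E(g_{0,t}\mid\xi_{2,t},\dots,\xi_{N,t}).$$
The noise $\varepsilon$ ensures $\Phi\succeq I$, and $\operatorname{Var}(\xi_{1,t})=1+\varrho^3$.

In block $l\le n$, the absolute loadings on any one local factor are at most $aR^{-l}$ and sum to at most $aR^l$. The covariance row sum of a series in block $l\ge1$ is therefore at most
$$1+a^2R^{-l}(R^{l-1}+2R^l+R^{l+1})=\kappa,$$
by (A.4). Since $a_0\le\varrho a$, the factor $g_0$ contributes at most $a(a+a_0)/D\le a^2$ to any row sum. The row sums of series 1 and of block 0 are thus at most $1+a^2(2+R)\le\kappa$.

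It remains to compute $\beta$. Given blocks $0,\dots,n-1$, the vector $(g_{0,t},\dots,g_{n,t})$ has a covariance matrix $G$. For $n=0$ we have $G=1/D$. For $n\ge1$,
$$G^{-1}=\operatorname{diag}(D,1,\dots,1,D)+\sum_{l<n}a^2\nu_l(e_l-e_{l+1})(e_l-e_{l+1})^\top,\qquad\nu_l=m_lR^{-2l}.$$
Here $\nu_0=1$ and $1-e^{-4l}\le\nu_l\le1$, so $\prod_l\nu_l\ge1/2$. Define, backwards from $D_n=D$,
$$\varrho_l=\frac{a^2\nu_l}{a^2\nu_l+D_{l+1}},\qquad D_l=1+\varrho_lD_{l+1}.$$
Back substitution in the tridiagonal system gives $G_{0,l+1}=\varrho_lG_{0l}$ and $G_{00}=(D+\varrho_0D_1)^{-1}$.

Note that $1+\varrho D=D$ and $a^2/(a^2+D)=\varrho$. Since $yz/(y+z)$ increases in both arguments, induction gives $D_l\le D$. Hence $\varrho_l\ge\nu_l\varrho$. For every $n\ge0$ we obtain
$$G_{0n}\ge\varrho^n/(4D),\qquad G_{nn}\le1/D.$$
Observing block $n$ adds $D\|w\|_2^2e_ne_n^\top$ to $G^{-1}$. By the Sherman–Morrison formula, the coefficients on that block are $\alpha w$, with
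$$\alpha=\frac{a_0\sqrt D\,G_{0n}}{1+D\|w\|_2^2G_{nn}}\ge\frac{\varrho^{n+3/2}}8.\qquad\square$$

Call the chain *flat* if $w$ equals $\sqrt\varrho R^{-n}$ on a set $B_n$ of $m_n$ coordinates and vanishes elsewhere. For a flat chain, Lemma A.2 gives
$$\beta_j\ge cR^{-n(1+\theta)}\ge c\,m_n^{-1/q},\qquad j\in B_n, \tag{A.7}$$
where the constants depend only on $\kappa_0$.

**Proof of Theorem 1.** For the rows of the slope matrices, apply Lemma A.1 to $\beta=\Sigma^{-1}\gamma$. The matrix $\Sigma_v^{-1}$ is the leading block of $\Omega^{-1}$. Both $\Omega$ and $\Phi(\omega)$ satisfy the hypotheses of the lemma, which proves the claims about the two inverses.

A column of a slope matrix has the form $Kz$, where $z=\Sigma^{-1}e_j$ and $K=\operatorname{Cov}(\xi_{t+1},\xi_t^v)$. All absolute row and column sums of $K$ are at most $\kappa$. For a set $S$ of $m$ rows, the weights $\sum_{i\in S}|K_{ij}|$ are therefore at most $\kappa$, and their sum over $j$ is at most $\kappa m$. Consequently
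$$m\,|Kz|_{(m)}\le\kappa\sum_{l\le m}|z|_{(l)}\le Cm^{1-1/q}.$$
This proves (i). For (ii), use (A.7) with the smallest $n$ such that $m_n\ge m$. Then $m_n\le Cm$. $\square$

### A.2 The first estimation step

We say that a vector is *of type $(t_1,t_2)$* if it is the sum of a vector with $\ell_\infty$ norm at most $t_1$ and a vector with $\ell_2$ norm at most $t_2$. Subvectors inherit the type. In this subsection, $\hat\Omega$ is the sample second-moment matrix of $(\hat\xi_{t+1}^\top,\hat\xi_t^{v\top})^\top$ over $p\le t<T$.

**Lemma A.3.** *Let Assumptions 1–3 hold and let $\epsilon\le c$. With probability at least $1-C/(NT)$, both of the following statements hold.*

*(a) For all $m\le\delta^{-2}$ and all $m$-sparse unit vectors $y$, the vector $(\hat\Omega-\Omega)y$ is of type $(C_0\delta,\,C_0\epsilon\sqrt m)$.*

*(b) For all targets $i$ and all $b\in\mathbb R^{Np}$, the rule $\hat\pi^\top\hat f_t^v+b^\top\hat\xi_t^v$ satisfies*
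$$\mathcal L_i^{1/2}\le\|b-\beta\|_\Sigma+C\epsilon(1+\|b\|_1).$$

*For fixed $(M,r,p_f)$, the constants $C$, $C_0$ and $1/c$ are bounded by polynomials in $\kappa$.*

*Proof.* Write $X=F\Lambda^\top+\Xi$. Let $P$ project on the range of $\Lambda$, and set $\hat P=\hat V\hat V^\top$, $Q=I-P$, $\hat Q=I-\hat P$ and $\hat\Xi=X\hat Q$. Assumption 2 gives $\|P\|_{\max}\le C/N$. Hence $\|P\|_\infty\le C$ and $\|Pe_j\|_2\le CN^{-1/2}$. We also use $\epsilon^2\le4\delta$. If $r=0$, the arguments about factors below are omitted.

*Step 1: concentration.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a fixed matrix $K$ and with probability at least $1-2e^{-x}$,
$$|\zeta^\top K\zeta-\mathbb E\zeta^\top K\zeta|\le C(\|K\|_F\sqrt x+\|K\|_2\,x).$$
Let $Y,Y'$ be random vectors with entries in the span of Assumption 3. Suppose their covariance matrices have norm at most $V$ and trace at most $V'$. Then, passing to an $L^2$ limit if necessary,
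$$|Y^\top Y'-\mathbb EY^\top Y'|\le C(\sqrt{VV'x}+Vx) \tag{A.8}$$
with the same probability. Take $x=C\log(NT)$ and use union bounds. The sample second moments of $f_t$ and of $(f_{t+1},f_t^v)$ are then within $C\delta$ of their means, and
$$\max_j\|Xe_j\|_2\le C\sqrt T,\qquad\|X^\top\Xi Q/T-\Gamma_\xi(0)Q\|_{\max}\le C\delta. \tag{A.9}$$
For unit vectors $y,z$, the variable $y^\top\Xi z$ is sub-Gaussian with variance proxy $C\kappa$. A net argument gives
$$\|\Xi\|_2\le C(\sqrt N+\sqrt T)\le C\epsilon\sqrt{NT}. \tag{A.10}$$

Let $Z$ have rows $((Q\xi_{t+1})^\top,\dots,(Q\xi_{t-p+1})^\top)$ for $p\le t<T$, and let $\Omega_Q$ be the covariance matrix of one row. For unit $y$, the covariance matrix of $Zy$ has norm at most $(p+1)\kappa$ and trace at most $T\kappa$. Apply (A.8) with $x=Cm\log(NT)$. Take a union bound over $m$, over supports, and over $1/4$-nets on each support. For all $m\le\delta^{-2}$ and all $m$-sparse unit vectors $y,z$, this gives
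$$\big|z^\top\{Z^\top Z/(T-p)-\Omega_Q\}y\big|\le C\delta\sqrt m. \tag{A.11}$$
These events hold together with the stated probability. The rest of the proof is deterministic.

*Step 2: principal components.* By (A.10), the $r$th singular values of $F\Lambda^\top$ and of $X$ are at least $c\sqrt{NT}$. Also $\|\hat\Xi\|_2\le\|\Xi\|_2$. The identity $F\Lambda^\top\hat Q=\hat\Xi-\Xi\hat Q$ therefore gives
$$\|\hat P-P\|_2=\|P\hat Q\|_2\le C\epsilon .$$
From $\hat V^\top=\hat D^{-1}\hat U^\top X$ and (A.9) we get $\|\hat Pe_j\|_2\le CN^{-1/2}$.

Since $XQ=\Xi Q$ and $\hat\Xi=(I-\hat U\hat U^\top)X$,
$$\hat\Xi-\Xi Q=\hat\Xi\hat QP-\hat U\hat U^\top\Xi Q .$$
Column $j$ of the first term has norm at most $\|\Xi\|_2\|\hat QP\|_2\|Pe_j\|_2\le C\epsilon^2\sqrt T$. For the second term, note that
$$\|\hat P\Gamma_\xi(0)Qe_j\|_2\le CN^{-1/2}\|\Gamma_\xi(0)Qe_j\|_1\le CN^{-1/2}.$$
Using $\hat U^\top=\hat D^{-1}\hat V^\top X^\top$ and (A.9), we obtain
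$$\|\hat U^\top\Xi Qe_j\|_2\le C\sqrt{T/N}\,\big(\delta\sqrt N+N^{-1/2}\big)\le C\delta\sqrt T .$$
Hence
$$\max_j\|(\hat\Xi-\Xi Q)e_j\|_2\le C\delta\sqrt T. \tag{A.12}$$

*Step 3: proof of (a).* Form $\hat Z$ like $Z$, with $\hat\xi_t$ in place of $Q\xi_t$. For $m$-sparse unit $y$, (A.11) and (A.12) give $\|Zy\|_2\le C\sqrt T$ and $\|(\hat Z-Z)y\|_2\le C\delta\sqrt{mT}$. Thus
$$|z^\top(\hat\Omega-\Omega_Q)y|\le C\delta\sqrt m$$
for all $m$-sparse unit $z$. The $m$ largest entries of $(\hat\Omega-\Omega_Q)y$ therefore have $\ell_2$ norm at most $C\delta\sqrt m$, and each remaining entry is at most $C\delta$.

Let $\bar P=I_{p+1}\otimes P$. Then $\Omega-\Omega_Q=\bar P\Omega+(I-\bar P)\Omega\bar P$. Since $\|\bar Pz\|_2\le C\|z\|_1/\sqrt N$ and $\|\Omega y\|_1\le\kappa\sqrt m$, we have $\|(\Omega-\Omega_Q)y\|_2\le C\sqrt{m/N}$. This proves (a).

*Step 4: proof of (b).* The identity $F\Lambda^\top\hat Q=(\hat\Xi-\Xi Q)+\Xi(\hat P-P)$, together with (A.10) and (A.12), gives $\|F\Lambda^\top\hat Qe_j\|_2\le C\epsilon\sqrt T$. Hence $\|\Lambda^\top\hat Qe_j\|_2\le C\epsilon$. On an independent realization,
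$$\hat\xi_{j,t}-\xi_{j,t}=e_j^\top\hat Q\Lambda f_t-e_j^\top\hat P\xi_t$$
therefore has $L^2$ norm at most $C\epsilon$. So $b^\top\hat\xi_t^v-\beta^\top\xi_t^v$ has $L^2$ norm at most $\|b-\beta\|_\Sigma+C\epsilon\|b\|_1$.

For the common part, put $H=N^{-1/2}\hat V^\top\Lambda$. Then $\|H^\top H-\Lambda^\top\Lambda/N\|_2\le C\epsilon$, so $\|H^{-1}\|_2\le C$. The least squares forecast does not change if $\hat f_t$ is replaced by
$$H^{-1}\hat f_t=f_t+N^{-1/2}H^{-1}\hat V^\top\xi_t .$$
By (A.10) and (A.12), these regressors and the response differ from $f_t^v$ and $e_i^\top\Lambda f_{t+1}$ by at most $C\epsilon$ in sample root mean square. The normal equations are thus within $C\epsilon$ of the population equations, whose matrix is at least $M^{-1}I$. Their solution is within $C\epsilon$ of $\pi$. On an independent realization, $H^{-1}\hat f_t-f_t$ has $L^2$ norm at most $CN^{-1/2}$. The common part therefore contributes at most $C\epsilon$, which proves (b).

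Throughout, $\kappa$ enters only through a fixed number of sums, products and square roots of upper bounds. This gives the last assertion. $\square$

### A.3 Forecast rates

**Proof of Theorem 2.** Work on the event of Lemma A.3, with $\lambda=C_0\delta$.

*Step 1: the thresholded product.* If $|t'|\le t$, then $|\mathcal S_t(x+t')-x|\le\min(|x|,2t)$. Soft thresholding is also 1-Lipschitz. Hence, whenever $\hat z-z$ is of type $(t_1,t_2)$,
$$\|\mathcal S_{t_1}\hat z-z\|_2\le\sqrt{2t_1\|z\|_1}+t_2 .$$
An $m$-sparse vector $y$ has $\|\Sigma y\|_1\le\kappa\sqrt m\|y\|_2$. For $m\le s$, Lemma A.3(a) thus gives
$$\|\mathcal S_{\lambda\|y\|_2}(\hat\Sigma y)-\Sigma y\|_2\le\varphi(m)\|y\|_2,\qquad\varphi(m)=\sqrt{2\kappa\lambda}\,m^{1/4}+C_0\epsilon\sqrt m .$$
In the same way, $\|\mathcal S_\lambda\hat\gamma-\gamma\|_2\le\varphi(1)$. The first bound is uniform in $y$, so it applies to the data-dependent iterates.

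By (3), every $s$-sparse $b$ satisfies
$$\|b_{[l]}\|_2\le\sigma_{2^l-1}(b)\le\|b-\beta\|_2+C2^{-l\theta/2}.$$
Choose $c_0\le1$ so small that $\sum_{2^l\le s}\varphi(2^l)\le1/2$. This is possible because the sum is at most $Cc_0^{1/4}$. Then
$$\|\mathcal M(b)-\Sigma b\|_2\le\tfrac12\|b-\beta\|_2+CE,\qquad E=\sum_{2^l\le s}\varphi(2^l)2^{-l\theta/2}.$$
Since $\|I-\Sigma/\kappa\|_2\le1-1/\kappa$, the vector $z=b-\kappa^{-1}\{\mathcal M(b)-\mathcal S_\lambda\hat\gamma\}$ satisfies
$$\|z-\beta\|_2\le\Big(1-\frac1{2\kappa}\Big)\|b-\beta\|_2+CE. \tag{A.13}$$

*Step 2: hard thresholding.* Put $s_0=\lfloor s/(17\kappa^2)\rfloor$ and $\beta^0=\mathcal H_{s_0}\beta$. Let $S_0$ and $S$ be the index sets kept in $\beta^0$ and in $\mathcal H_sz$. Then
$$\mathcal H_sz-\beta^0=(z-\beta^0)_{S\cup S_0}-z_{S_0\setminus S}.$$
The entries of $z$ outside $S$ are no larger in absolute value than those inside. Hence
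$$\|z_{S_0\setminus S}\|_2^2\le\frac{s_0}{s-s_0}\|z_{S\setminus S_0}\|_2^2\le\frac{\|z-\beta^0\|_2^2}{16\kappa^2}.$$
By (3), $\sigma_{s_0}(\beta)\le C\epsilon^\theta$. Therefore
$$\|\mathcal H_sz-\beta\|_2\le\Big(1+\frac1{4\kappa}\Big)\|z-\beta\|_2+C\epsilon^\theta.$$
Combined with (A.13), each iteration contracts the error by the factor $1-1/(4\kappa)$, up to an additive term $C(E+\epsilon^\theta)$. Since $\|\beta\|_2\le\kappa$,
$$\|\hat\beta-\beta\|_2\le\kappa/T+C(E+\epsilon^\theta).$$

*Step 3: the rate.* We have
$$E\le C\epsilon s^{(1-\theta)/2}+C\sqrt\delta\sum_{2^l\le s}2^{l(1-2\theta)/4}.$$
The first term is at most $C\epsilon^\theta$. The second term is at most

- $C\sqrt\delta$ if $\theta>1/2$,
- $C\sqrt\delta\log T$ if $\theta=1/2$,
- $C\sqrt\delta\,\epsilon^{\theta-1/2}\le C\epsilon^\theta$ if $\theta<1/2$.

Finally, $\hat\beta$ is $s$-sparse, so (3) gives
$$\epsilon\|\hat\beta\|_1\le\epsilon\|\mathcal H_s\beta\|_1+\epsilon\sqrt s\,\|\hat\beta-\beta\|_2\le C\epsilon^\theta+\|\hat\beta-\beta\|_2 .$$
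Lemma A.3(b) now yields $\mathcal L_i\le C(\epsilon^{2\theta}+\delta)$, with the additional factor $\log^2T$ if $\theta=1/2$. Substituting $\delta$ and $\epsilon$ proves the theorem. $\square$

**Proof of Theorem 3.** Use the process (A.6), and let $f_t$ be independent standard Gaussian white noise. Let the rows of $\Lambda$ cycle through $\{-1,1\}^r$. Assumptions 2 and 3 hold for $N\ge2^r$, and they continue to hold after changing the signs of any rows. Constants in this proof depend only on $(\kappa_0,r)$.

The oracle forecast is $\beta^\top\xi_t$. Orthogonality of the two components and $\Phi\succeq I$ give, for every rule,
$$\mathcal L_1\ge\|\hat b_1-\beta\|_2^2+\|\Lambda^\top\hat b_1\|_2^2. \tag{A.14}$$

*The term $N^{-\theta}$.* Take the flat chain with the largest $n$ such that $R^{2n}\le N/2$. By (A.7), $\|\beta\|_1\ge cN^{(1-\theta)/2}$. Choose the row signs so that the first column $\varsigma$ of $\Lambda$ satisfies $\varsigma^\top\beta=\|\beta\|_1$. By the Cauchy–Schwarz inequality and (A.14),
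$$\|\beta\|_1=\varsigma^\top(\beta-\hat b_1)+\varsigma^\top\hat b_1\le\sqrt{(N+1)\mathcal L_1}.$$
Thus every rule has $\mathcal L_1\ge cN^{-\theta}$ in this model.

*The estimation term.* If $\theta>1/2$, take $n=0$. Otherwise take the largest $n$ with $R^{2n}\le T/\ell$. Put
$$m=\lfloor R^n\sqrt{T/\ell}\rfloor,\qquad\tau=c_1\sqrt{\varrho\ell/T},$$
where $c_1\le1$ is a small constant. Then $1\le m\le T$ and $N_n\le R^{2n}\le2m$. If $m>N/8$, then $(\ell/T)^{\min(\theta,1/2)}\le8N^{-\theta}$, and the first part suffices. Assume therefore that $m\le N/8$. This holds automatically when $N\ge8T$. Block $n$ then has $N'\ge N/2\ge4m$ members.

By Lemma 4.10 of Massart (2007), for $N'\ge4m$ there are $K$ vectors in $\{0,1\}^{N'}$ with $m$ ones each, pairwise Hamming distances at least $m/2$, and
$$\log K\ge\frac m5\log\frac{N'}m .$$
Since $N'/m\ge\max\{4,N/(2T)\}$, we have $\log K\ge cm\ell$. Also $\log K\ge\frac15\log N'$, so $K\ge16$ if $N_0$ is large.

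Multiply these vectors by $\tau$. The resulting vectors $w$ satisfy (A.5) and have equal Euclidean norms. For two of them, Lemma A.2 gives
$$\|\beta_w-\beta_{w'}\|_2^2\ge\frac{\alpha^2m\tau^2}2\ge cR^{n(1-2\theta)}\sqrt{\ell/T}\ge c(\ell/T)^{\min(\theta,1/2)}.$$
Revealing all $f_t$ and $g_{l,t}$ can only increase the Kullback–Leibler divergence. Given these variables, the two models differ by a Gaussian mean shift in block $n$. The divergence is therefore at most
$$\frac T2\|w-w'\|_2^2\le c_1^2m\ell\le\frac14\log K$$
for small $c_1$. By Fano's inequality, every estimator of $w$ errs with probability at least $1-\frac14-\frac{\log2}{\log K}\ge\frac12$ under one of the models. Apply this to the $w$ whose $\beta_w$ is nearest to $\hat b_1$, and use (A.14). This argument also works for $r=0$.

The larger of the two lower bounds is at least half their sum, which completes the proof. $\square$

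**Proof of Theorem 4.** (i) Work on the event of Lemma A.3. For $m=\lfloor c\epsilon^{-2}\rfloor$ with $c$ small, part (a) gives
$$\tfrac12\|y\|_2^2\le\|y\|_{\hat\Sigma}^2\le2\kappa\|y\|_2^2$$
for all $m$-sparse $y$. Split an arbitrary vector $\Delta$ into blocks of $m$ entries of decreasing magnitude. The $\ell_2$ norms of all blocks after the first sum to at most $\|\Delta\|_1/\sqrt m$. Hence
$$\|\Delta\|_{\hat\Sigma}\ge\tfrac12\|\Delta\|_2-C\epsilon\|\Delta\|_1. \tag{A.15}$$

Put $s_0=\lceil\epsilon^{-q}\rceil$, $\beta^0=\mathcal H_{s_0}\beta$ and $\eta=\epsilon^{\theta/(1+\theta)}$. Both $\sigma_{s_0}(\beta)$ and $\epsilon\sqrt{s_0}$ are at most $C\eta$. By Lemma A.3(a), $\hat\gamma-\hat\Sigma\beta^0$ is of type $(C\epsilon,C\eta)$. For $\Delta=\hat\beta_\lambda-\beta^0$, optimality gives
$$\|\Delta\|_{\hat\Sigma}^2\le2\Delta^\top(\hat\gamma-\hat\Sigma\beta^0)+2\lambda\sqrt{s_0}\|\Delta\|_2-\lambda\|\Delta\|_1 .$$
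For large $C_1$, this implies
$$\|\Delta\|_{\hat\Sigma}^2+\tfrac\lambda2\|\Delta\|_1\le C\eta\|\Delta\|_2.$$
In particular $\epsilon\|\Delta\|_1\le C\eta\|\Delta\|_2$, and (A.15) gives $\|\Delta\|_{\hat\Sigma}\ge\|\Delta\|_2/4$ for small $\epsilon$. Consequently $\|\Delta\|_2\le C\eta$. It follows that $\|\hat\beta_\lambda-\beta\|_2\le C\eta$ and $\epsilon\|\hat\beta_\lambda\|_1\le C\eta$. Lemma A.3(b) completes the proof.

(ii) Take a flat chain with $m=m_n\asymp T^{1/(1+\theta)}$. The innovations $v_{1,t+1}$ are independent and identically distributed, with variance at least one. They are independent of the entire paths of the series $2,\dots,N$. Collect them in a vector $v$, and put
$$d=\hat\gamma-\hat\Sigma\beta=\frac1{T-1}\sum_{t<T}\xi_tv_{1,t+1}.$$
Given $v$, the coordinates $d_j$, $j\in B_n$, have the joint law of
$$\frac{\|v\|_2}{T-1}(Y_j+w_jY_0),$$
where the $Y_j$ and $Y_0$ are independent standard normal variables. We have $\|w\|_\infty\to0$ and $\mathbb P(Y_j\le-1/2)>0.3$. With probability tending to one, at least $m/4$ indices in $B_n$ therefore satisfy $d_j\le-c/\sqrt T$. By (A.10), we may also assume $\|\hat\Sigma\|_2\le C$. Neither event involves $\lambda$.

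Consider any lasso solution $\hat\beta_\lambda$. If it is nonpositive on at least half of these indices, (A.7) gives $\|\hat\beta_\lambda-\beta\|_2^2\ge cm^{-\theta}$. Otherwise it is positive on at least $m/8$ of them. At each such index, the optimality conditions give
$$\{\hat\Sigma(\hat\beta_\lambda-\beta)\}_j=d_j-\lambda/2\le-c/\sqrt T,$$
and hence $\|\hat\beta_\lambda-\beta\|_2^2\ge cm/T$. Both bounds have order $T^{-\theta/(1+\theta)}$, and $\mathcal L_1\ge\|\hat\beta_\lambda-\beta\|_2^2$. $\square$

### A.4 Applications

**Proof of Theorem 5.** Suppose $\kappa_T\ge c\log^2T$ along a subsequence. By (2), $\theta(\kappa_T)\le C/\log T$ there, so $N^{-\theta}$ is bounded away from zero. The constant in Theorem 3 is uniform over $\kappa\ge3$. Uniform consistency is therefore impossible.

Now let $\kappa=\kappa_T=o(\log^2T)$. We combine Chebyshev approximation of an inverse (Demko, Moss and Smith, 1984) with the persistence argument of Greenshtein and Ritov (2004). Here $\epsilon\le T^{-c}$ for large $T$, whereas the constants of Lemma A.3 grow at most like a power of $\log T$.

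Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and put
$$U_n(z)=\mathcal T_n\Big(\frac{\kappa+1-2z}{\kappa-1}\Big)\Big/\mathcal T_n\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad b^*=\{I-U_n(\Sigma)\}\beta .$$
On $[1,\kappa]$ we have $|U_n|\le2e^{-2n/\sqrt\kappa}$. Since $\|\beta\|_\Sigma^2\le\operatorname{Var}(\xi_{1,t})\le2$,
$$\|b^*-\beta\|_\Sigma^2\le8e^{-4n/\sqrt\kappa}.$$

The Chebyshev recurrence gives $|\mathcal T_n(y)|\le(2|y|+1)^n$ for complex $y$. Hence $|U_n(z)|\le17^n$ on the circle $|z|=2\kappa$. By Cauchy's estimate, the $j$th coefficient of the polynomial $V_n(z)=\{1-U_n(z)\}/z$ is at most $17^n\kappa^{-1}(2\kappa)^{-j}$ in modulus. Since $b^*=V_n(\Sigma)\gamma$ and $\|\Sigma^j\gamma\|_1\le\kappa^{j+1}$, we get $\|b^*\|_1\le2\cdot17^n$.

Put $B=\epsilon^{-1/4}$ and $n=\lfloor\log(B/2)/\log17\rfloor\ge c\log T$. Let $\hat\beta$ minimize $b^\top\hat\Sigma b-2b^\top\hat\gamma$ over $\|b\|_1\le B$. The vector $b^*$ is feasible. Lemma A.3(a) with $m=1$ bounds all entries of $\hat\Sigma-\Sigma$ and $\hat\gamma-\gamma$ by $2C_0\epsilon$. Thus
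$$\|\hat\beta-\beta\|_\Sigma^2\le8e^{-4n/\sqrt\kappa}+4C_0\epsilon(B^2+2B)\longrightarrow0 .$$
The term $C\epsilon(1+B)$ in Lemma A.3(b) also tends to zero. All these bounds are uniform over $\mathcal P(\kappa_T)$. $\square$

**Proof of Corollary 1.** The convex set contains $\Omega$. Put $K=\tilde\Omega-\Omega$. Then $\|K\|_2\le\|K\|_\infty\le2\kappa$ and $\|K\|_{\max}\le2\eta$, so each column of $K$ has Euclidean norm at most $2\sqrt{\kappa\eta}$. The vector $\tilde\Sigma(\tilde\beta-\beta)=\tilde\gamma-\tilde\Sigma\beta$ is a subvector of $K(e_i^\top,-\beta^\top)^\top$. Since $\tilde\Sigma\succeq I$, for every $m\ge1$,
$$\|\tilde\beta-\beta\|_2\le2\sqrt{\kappa\eta}\,(1+\|\mathcal H_m\beta\|_1)+2\kappa\,\sigma_m(\beta).$$
Take $m=\lceil1/\eta\rceil$ and apply (3). $\square$
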